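# Polynomial-time recovery of regression trees with random node means from far fewer responses than nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency results for multiresponse regression trees typically assume that the algorithm finds good splits. We give an algorithm that provably finds them in a random effects model. The mean vectors of the $K$ terminal nodes are assumed to differ from an unknown common vector by independent sub-Gaussian effects of known variance, drawn independently of the tree and of the predictor values. The predictors are otherwise arbitrary, and the sub-Gaussian errors may be heteroscedastic and correlated within subjects. If the tree has depth $K^{o(1)}$, then $K^{o(1)}$ response variables, up to logarithmic factors, suffice to construct a tree with at most $K$ terminal nodes that misplaces an arbitrarily small fraction of the subjects. The sample size and computing time are polynomial. The result extends to bounded mean curves observed at random time points, even with one visit per subject. We also show that statistical query procedures need superpolynomial effort if the distribution of the predictors may depend on the effects.

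## 1. Introduction

A multiresponse regression tree divides subjects into groups with a common mean response vector by asking a sequence of questions about $p$ predictor variables. Most algorithms descend from CART [Breiman et al. (1984)]. Segal (1992) and Zhang (1998) compare splits by likelihood, and the MVPART method of De'ath (2002) adds the sums of squared errors over the responses. Loh and Zheng (2013) choose the split variable with chi-squared tests on residual sign patterns. Their simulations show that one tree fitted to all the responses can be more accurate than separate trees. Their consistency conditions, however, include the assumption that the regression function becomes nearly constant in every fitted node. This leaves open whether additional responses can make the right splits easy to find.

For one response, the difficulty is well documented. Guarantees for greedy trees with many predictors use additivity [Klusowski and Tian (2024)] or a lower bound on the decrease in impurity [Chi et al. (2022)]. Without such conditions, greedy trees can need exponentially many observations [Tan, Klusowski and Balasubramanian (2024)]. Globally optimal trees have good statistical properties [Xu, Ghosh and Tan (2026)], but the search for them is not polynomial.

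Computational learning theory gives a similar picture. With a noiseless binary response and arbitrarily distributed binary predictors, the method of Ehrenfeucht and Haussler (1989) takes time $p^{O(\log K)}$ for a tree with $K$ terminal nodes. Under the randomized exponential time hypothesis, no polynomial-time algorithm can always return an accurate tree [Koch, Strassle and Tan (2023)]. Polynomial time is possible for random trees of logarithmic depth with uniform predictors [Jackson and Servedio (2005)] and for independent predictors with perturbed marginal distributions [Kalai and Teng (2008)]. These results do not cover dependent predictors, where an irrelevant variable can look better than every true split variable.

Our purpose is to show that a relatively small number of responses removes the need for any condition on the distribution of the predictors, provided that the node means follow an independent random effects model. For a tree of depth $D$, it is enough to have

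$$
\exp\bigl\{O\bigl(\sqrt{\log K\,\log 2D}\bigr)\bigr\}
$$

responses, apart from logarithmic factors. When $D=K^{o(1)}$, as for balanced trees, this is eventually smaller than every positive power of $K$. The node means then satisfy many linear relations, so the indicators of the terminal nodes cannot all be estimated by linear combinations of the responses. We know of no earlier polynomial-time guarantee for arbitrary predictors in this regime.

Section 2 states the model and motivates the split criterion. Section 3 gives the algorithm and the main theorem. Section 4 applies them to longitudinal data. Section 5 gives a lower bound for predictor distributions that depend on the node means. Section 6 proves the main theorem, and Section 7 discusses its limitations.

## 2. Node means and node composition

Let $x_1,\ldots,x_n$ be fixed predictor vectors. Let $\mathcal A$ be a family of $N$ subsets of the predictor space, called *splits*, that contains the whole space and is closed under complements. For $p$ ordinal predictors, the usual threshold splits give $N\le 2np+2$. Splits on categories or on missingness may be included.

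The unknown tree $T$ is built from $\mathcal A$. It has at most $K\ge2$ terminal nodes and depth at most $D$, where the bounds $K$ and $1\le D\le K$ are known. Subject $i$ belongs to terminal node $\ell(i)$ and has responses

$$
Y_{ik}=\mu_k+\xi_{\ell(i)k}+e_{ik},\qquad k=1,\ldots,d. \tag{2.1}
$$

The tree and the unknown constants $\mu_k$ are nonrandom. We use the following conditions.

- **(A1)** The effects $\xi_{\ell k}$ are independent, with mean zero and variance one, and $E\exp(\xi_{\ell k}^2/s^2)\le2$ for a constant $s$.
- **(A2)** Given the effects, the error vectors of different subjects are independent, and $E\{\exp(\lambda e_{ik})\mid\xi\}\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$, where $\sigma\ge1$.
- **(A3)** For each $k$, the array $(Y_{ij}:i\le n,\ j\le k)$ is independent of the array $(\xi_{\ell j}:j>k)$.

Any known common variance can be reduced to one by rescaling. Condition (A2) allows the error distribution to vary with $x_i$ and places no restriction on dependence within a subject. Condition (A3) holds, for example, if the errors are independent of the effects.

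Our algorithm works with a pool $U$ of subjects and a block of $b$ responses at a time. A *cell* is a nonempty intersection of $U$ with some splits. For a cell $B$, define:

- $P(B)=|B|/|U|$, its relative size;
- $q(B)$, the unobserved vector of proportions of its subjects in the terminal nodes of $T$;
- $v(B)=P(B)q(B)$;
- $\bar y(B)$, its sample mean vector for the block, divided by $\sqrt b$.

Let $\Xi$ be the matrix with entries $\xi_{\ell k}/\sqrt b$ and rows indexed by the block. Apart from sampling error, $\bar y(B)-\bar y(B')$ equals $\Xi\{q(B)-q(B')\}$. A random matrix nearly preserves the lengths of exponentially many prescribed vectors [Johnson and Lindenstrauss (1984)]. Hence distances between cell means estimate distances between cell compositions, even when $b$ is much smaller than $K$. Joly, Geurts and Wehenkel (2014) use the same fact to speed up multiresponse trees by projecting the responses at random.

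To see which criterion should be built from these distances, let $\mathcal C$ be a family of disjoint cells and put

$$
F(B)=\frac{\|v(B)\|^2}{P(B)^\beta},\qquad F(\mathcal C)=\sum_{B\in\mathcal C}F(B). \tag{2.2}
$$

For $\beta=1$, this is the Gini criterion for the unobserved terminal nodes. Halving a cell on an irrelevant variable leaves it unchanged, so it does not penalize fragmentation. For $\beta=0$, it is the probability that two random subjects share both a cell and a terminal node, and no split increases it. We use a small positive $\beta$. An irrelevant halving then multiplies $F$ by $2^{\beta-1}$, whereas a nontrivial split that divides no terminal node increases $F$.

We do not show that one greedy tree finds all the terminal nodes. We show that it isolates a sizable part of them, which can be removed from the pool before starting again.

## 3. Multiple response variables

Fix $0<\beta\le1/2$ and an accuracy $0<\varepsilon<1/2$. The algorithm uses the constants

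$$
\begin{gathered}
\gamma=(20D)^{-1/\beta},\qquad \theta=\frac{\beta\gamma}{3D},\qquad \delta=\frac{\varepsilon}{20K},\\
\tau=\Bigl(\frac{\theta}{8K}\Bigr)^2,\qquad \eta=\frac{\delta}{40KD},\qquad \phi=\frac{\theta^2\gamma^2}{400K^\beta},\\
L=\Bigl\lceil\frac{32K^\beta}{\theta^2}\Bigr\rceil,\qquad J=\Bigl\lceil2D\log\frac1\eta\Bigr\rceil,\qquad R=\Bigl\lceil\frac{400K^{2\beta}}{\theta^2}\log\frac K{\delta^2}\Bigr\rceil .
\end{gathered}
$$

Ties are broken by a fixed rule.

**Algorithm 3.1.** One round, with pool $U$ and one block of responses:

1. *Growing.* Do the following for every $A\in\mathcal A$ with $\gamma\le P(U\cap A)<1$ and every multiple $c$ of $\phi/K$ in $[0,1]$.

   (a) Take $O=U\cap A$ as a reference cell and give each cell $B$ the score
   $$
   \hat G(B)=P(B)^{2-\beta}\{\|\bar y(B)-\bar y(O)\|^2-c\}.
   $$

   (b) Start with $\mathcal C_0=\{U\setminus A\}$. For $j=1,\ldots,L$, obtain $\mathcal C_j$ by applying to each cell of $\mathcal C_{j-1}$ the split that maximizes the total score of its nonempty parts. The trivial split is allowed.

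   The *candidates* are $U$ and all cells so obtained that have $P(B)\ge\tau$.

2. *Trimming.* For each candidate $B$, start with $C=B$. Call a set $C\cap A$, $A\in\mathcal A$, *eligible* if it has at least $\eta|B|$ subjects and $\|\bar y(C\cap A)-\bar y(B)\|\ge0.85$. Delete a largest eligible set from $C$. Repeat until none is eligible or $J$ deletions have been made.

3. *Checking.* Accept the trimmed cell $C$ if $|C|\ge|B|/2$ and, for every split that divides $C$ in proportions $z$ and $1-z$ with $0<z<1$,
   $$
   z(1-z)\|\bar y(C\cap A)-\bar y(C\setminus A)\|\le9D\eta .
   $$

4. *Removal.* Go through the accepted cells in turn. If at least half of the subjects of $C$ are still in the pool, *keep* $C$, assign those subjects to it and remove them from the pool.

With $\beta=1$, step 1(b) would be the MVPART rule, and $O$ and $c$ would have no effect. With $\beta<1$, they compensate for the unknown $\mu_k$ in (2.1).

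Several ingredients have precedents. Powers of the group size are used in subgroup discovery [Klösgen (1996)]. Trimming resembles the peeling of Friedman and Fisher (1999), and repeated removal follows the covering strategy of Rivest (1987). Because random projections can fail on adaptively chosen vectors [Hardt and Woodruff (2013)], each round is given its own block of responses.

**Algorithm 3.2.** Tree construction:

1. Form $R$ consecutive blocks of $b=\lfloor d/R\rfloor$ responses. Starting with all subjects in the pool, apply Algorithm 3.1 to successive blocks until $|U|\le\delta n$ or the blocks are exhausted.
2. Link two kept cells if their values of $\bar y$ for the first block are within distance $1/2$. Call the connected components *labels*. Each assigned subject receives the label of its cell.
3. Build $\hat T$ recursively, starting with the set of all labels. A single label gives a terminal node. For a larger set $S$, choose a split $A$ and a division of $S$ into nonempty sets $S_0,S_1$ to minimize the number of subjects who have a label in $S_0$ and lie outside $A$, or have a label in $S_1$ and lie in $A$. Pass $S_0$ to the branch $A$ and $S_1$ to the other branch.

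In step 3, all subjects with labels in $S$ are counted, wherever the earlier splits send them. For a given $A$, the minimum is found by sending each label to its majority side and, if one side is left empty, moving the label that costs least.

We say that $\hat T$ *misplaces* at most $m$ subjects if its terminal nodes can be matched with distinct terminal nodes of $T$ so that all but $m$ subjects fall in matched nodes.

**Theorem 3.1.** *Assume (2.1) and (A1)–(A3), and let $0<\alpha<1/2$. There are a constant $C_1$, depending only on $s$, and an absolute constant $C_2$ with the following property. If*

$$
d\ge C_1K^{5\beta}(20D)^{20/\beta}\log^2(K/\varepsilon)\log(N/\alpha) \tag{3.1}
$$

*and*

$$
n\ge\{K/(\gamma\varepsilon)\}^{C_2}\,\sigma^4\log^2(Nd/\alpha), \tag{3.2}
$$

*then with probability at least $1-\alpha$, the tree $\hat T$ has at most $K$ terminal nodes and misplaces at most $\varepsilon n$ subjects. Algorithm 3.2 uses at most $\{K/(\gamma\varepsilon)\}^{C_2}N^2nd$ arithmetic operations.*

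The probability is over the effects and the errors. Nothing is assumed about the $x_i$, the balance of the true splits or the sizes of the terminal nodes.

Now take $\beta=\min\{1/2,\ 2\sqrt{\log(20D)/\log K}\}$. Then $1/\gamma$ is bounded by a fixed power of $K$, so the sample size and the computing time are polynomial, with absolute exponents. The number of responses required by (3.1) becomes

$$
\exp\bigl\{O\bigl(\sqrt{\log K\,\log 2D}\bigr)\bigr\}\,\log^2(K/\varepsilon)\log(N/\alpha).
$$

For ordinal predictors, $p$ enters the requirements on $d$ and $n$ only through its logarithm.

The theorem also applies conditionally if the $x_i$ are a random sample of ordinal predictor vectors, independent of the effects. Trees with at most $K$ terminal nodes, each named after a node of $T$, classify $n$ points in at most $(4KN)^K$ ways. By the Vapnik–Chervonenkis inequality, with probability at least $1-2\alpha$, the chance of misplacing a new subject is then at most

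$$
\varepsilon+O\bigl([\{K\log(KN)+\log(1/\alpha)\}/n]^{1/2}\bigr).
$$

## 4. Longitudinal data

Suppose that subject $i$ is seen at a fixed number $m_i\ge1$ of random times $u_{ij}$, with responses

$$
y_{ij}=g_{\ell(i)}(u_{ij})+\epsilon_{ij}.
$$

Assume that the times have a common marginal distribution, under which known disjoint intervals $I_1,\ldots,I_d$ each have probability $1/d$. Assume also the following.

- **(B1)** For $u\in I_k$, $g_\ell(u)=g_0(u)+\xi_{\ell k}h_\ell(u)$. The functions $g_0$ and $h_\ell$ are fixed and unknown, and $E\{h_\ell(u)\mid u\in I_k\}=1$. The effects satisfy (A1), and $|g_\ell|\le B_0$ almost surely.
- **(B2)** The collections of times and errors of different subjects are independent of each other and of the effects. Given the times, each $\epsilon_{ij}$ has mean zero and is sub-Gaussian with parameter $\sigma_0$.

Define

$$
Y_{ik}=\frac d{m_i}\sum_{j=1}^{m_i}y_{ij}\,I(u_{ij}\in I_k).
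$$

**Corollary 4.1.** *Under these conditions, Theorem 3.1 holds for the $Y_{ik}$, with $\sigma$ equal to an absolute constant times $d(1+B_0+\sigma_0)$.*

*Proof.* We have $E(Y_{ik}\mid\xi)=E\{g_0(u)\mid u\in I_k\}+\xi_{\ell(i)k}$, which gives (2.1). Since $|Y_{ik}|\le d\,m_i^{-1}\sum_j(B_0+|\epsilon_{ij}|)$, the triangle inequality for the sub-Gaussian norm gives (A2). The first $k$ constructed responses are functions of the times, the errors and the $\xi_{\ell j}$ with $j\le k$. This gives (A3). $\square$

No covariance matrix is estimated, and $m_i=1$ is allowed. In that case a subject may contribute a single binary observation, which cannot identify its terminal node.

## 5. Predictor distributions that depend on the means

Theorem 3.1 allows any design that is fixed without reference to the effects. We now show that this restriction matters, even when the terminal nodes have nearly equal probabilities.

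We use the statistical query model of Kearns (1998), which describes procedures that work with averages. A procedure submits functions of one subject's data, with values in $[-1,1]$, and receives their expectations to within a given tolerance. Angluin et al. (2010) show that random trees with one response are hard in this model when the distribution may depend on the tree. The next theorem is a multiresponse counterpart, and its last step is a Fourier argument in the style of Blum et al. (1994).

Let $K=2^k$, $d\le K^{1/5}$ and $p\ge K^2$. For an unknown ordered list $\mathcal J$ of $k$ distinct coordinates, let $Z=X_{\mathcal J}$, where $X\in\{-1,1\}^p$. The true tree is the complete tree whose terminal nodes are the values of $Z$. The effects $\xi_{zu}$ are independent random signs. Each subject is seen once, at a time $u$ that is uniform on $\{1,\ldots,d\}$ and independent of $X$, and has response $y=\xi_{Zu}$.

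**Theorem 5.1.** *With probability tending to one as $k\to\infty$, there is a function $w$ of $z$, depending on the effects and satisfying $|w-1|\le1/7$, for which the following holds. Let $X$ have density $w(X_{\mathcal J})$ with respect to the uniform distribution. Consider any procedure that makes at most $p^{k/300}$ statistical queries of tolerance $p^{-k/300}$ and returns a tree with at most $K$ terminal nodes and single-variable splits. For some $\mathcal J$ and some valid answers, with probability at least $1/2$, its tree misplaces a fraction at least $1-2/K$ of the population.*

For $p=K^2$, $d=\lfloor K^{1/5}\rfloor$, fixed $\varepsilon$ and $\alpha$, and large $K$, Corollary 4.1 solves the same problem in polynomial time under every design that does not depend on the effects.

*Proof.* Let $h=\lfloor k/40\rfloor$, $\xi_{z0}=1$ and $\chi_S(z)=\prod_{j\in S}z_j$. Consider the functions

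$$
\psi_{S,u}(z)=\chi_S(z)\xi_{zu},\qquad |S|\le h,\quad 0\le u\le d.
$$

The binary entropy of $1/40$ is below $1/5$, so there are at most $2K^{2/5}$ of them. Write their Gram matrix under the uniform distribution as $I+E$. Each entry of $E$ is zero or an average of $K$ independent signs. By Hoeffding's inequality, with probability tending to one, every entry is at most $K^{-2/5}/16$ in absolute value. The absolute column sums of $E$ are then at most $1/8$.

Let $a_0$ be the coordinate vector of the constant function $\psi_{\varnothing,0}$. Put $a=(I+E)^{-1}a_0$ and $w=\sum a_{S,u}\psi_{S,u}$. The geometric series gives $\|a-a_0\|_1\le1/7$, so $|w-1|\le1/7$. By construction, $w$ has mean one and is orthogonal to all the other $\psi_{S,u}$.

Relative to the uniform distribution of $(X,u,y)$, the data have density $1+r(X_{\mathcal J},u,y)$, where

$$
r(z,u,y)=w(z)(1+y\xi_{zu})-1.
$$

We have $|r|\le2$. For each $(u,y)$, all Fourier coefficients of $r$ of degree at most $h$ vanish.

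Let $\Delta_{\mathcal J}$ be the difference between the true and the uniform expectations of a query $f$. Let $\mathcal J(S)$ be the set of coordinates in positions $S$ of the list. The Cauchy–Schwarz inequality and Parseval's identity give

$$
\Delta_{\mathcal J}^2\le4E_{u,y}\sum_{|S|>h}\hat f_{u,y}\{\mathcal J(S)\}^2 .
$$

Choose $\mathcal J$ uniformly. It contains a given set of $j$ coordinates with probability at most $(k/p)^j$. Therefore

$$
E\Delta_{\mathcal J}^2\le4(k/p)^{h+1}\le4p^{-k/80}.
$$

Fix the internal randomness of the procedure and answer every query with its uniform expectation. By Markov's inequality, all these answers are valid except for a fraction $4p^{-k/400}$ of the lists. The resulting tree uses fewer than $K$ coordinates, and $\mathcal J$ contains one of them with probability at most $kK/p\le k/K$. Otherwise the fitted node is independent of $Z$, and any matching is correct with probability at most $8/(7K)$. Averaging over the internal randomness completes the proof. $\square$## 6. Proof of the main theorem

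Let $\iota(B)=1-\max_\ell q_\ell(B)$, and call $B$ *nearly pure* if $\iota(B)\le1/20$. Within a round, write $V=\|v(U)\|^2$, so that $1/K\le V\le1$. The growing step is analyzed with a potential function, as in Kearns and Mansour (1999).

### 6.1. Existence of good splits

The first true split that divides a cell may cut off too little to be noticed. A later true split may cut through terminal nodes that branched off earlier. The next lemma locates a split whose gain outweighs this damage.

**Lemma 6.1.** *Suppose that $B$ is not nearly pure, and let $q=q(B)$. There is a split $A$ such that $z=|B\cap A|/|B|$ lies in $(0,1)$ and the vectors $a=z\,q(B\cap A)$ and $a'=q-a$ satisfy*

$$
\langle a,a'\rangle\le\frac{D\theta}4\|q\|^2,\qquad \|a'\|^2\ge\frac13\|q\|^2,\qquad \|a\|^2\ge\theta\|q\|^2\ \text{ if }z<\gamma . \tag{6.1}
$$

*Moreover, $F(B\cap A)+F(B\setminus A)\ge(1+\theta/2)F(B)$.*

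*Proof.* Give a node of $T$ the mass $\sum q_\ell$ and the weight $\sum q_\ell^2/\|q\|^2$, summing over the terminal nodes that it contains. Descend from the root, always entering the subnode of larger weight. Let $t_1,t_2,\ldots$ be the subnodes not entered. There are at most $D$ of them and their total mass exceeds $1/20$, so one has mass at least $1/(20D)\ge\gamma$.

Let $t_j$ be the first with weight at least $\theta$ or mass at least $\gamma$. Let $A$ be the split at its parent, oriented to contain $t_j$. Only terminal nodes within $t_1,\ldots,t_{j-1}$ can have subjects on both sides of $A$. Their total weight is at most $D\theta$, and $a_\ell a'_\ell\le q_\ell^2/4$. This proves the first inequality.

The sibling of $t_j$ lies outside $A$ and has weight at least $(1-D\theta)/2\ge1/3$. This proves the second. If $z<\gamma$, then $t_j$ has mass below $\gamma$, and hence weight at least $\theta$. This proves the third. Both $t_j$ and its sibling have positive mass, so $0<z<1$.

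Since $(1-z)^{-\beta}\ge1+\beta z$,

$$
\begin{aligned}
\frac{F(B\cap A)+F(B\setminus A)}{F(B)}
&=\frac{\|a\|^2z^{-\beta}+\|a'\|^2(1-z)^{-\beta}}{\|q\|^2}\\
&\ge1-\frac{D\theta}2+\frac{\|a\|^2}{\|q\|^2}(z^{-\beta}-1)+\frac{\beta z}3 .
\end{aligned}
$$

The last two terms are nonnegative. If $z\ge\gamma$, the last is at least $D\theta$. If $z<\gamma$, the one before it is at least $\theta(20D-1)\ge D\theta$. $\square$

We also need an upper bound. The vectors $v(B)$ are nonnegative, so $\sum\|v(B)\|^2\le V$ over any disjoint cells. Also $F(B)\le P(B)^{2-\beta}$. Treating cells with $P(B)\ge V$ and $P(B)<V$ separately gives

$$
F(\mathcal C)\le2V^{1-\beta}\le2K^\beta V. \tag{6.2}
$$

The algorithm observes only distances, so it uses a substitute for $F$. For a reference cell $O$ with $o=q(O)$, define

$$
G(B)=P(B)^{2-\beta}\{\|q(B)-o\|^2-\|o\|^2\}=F(B)-2P(B)^{1-\beta}\langle v(B),o\rangle .
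$$

The subtracted term is nonnegative, and its total does not increase when a cell is split. Consequently,

$$
G\le F,\quad\text{and every split increases }G\text{ by at least as much as }F. \tag{6.3}
$$

**Lemma 6.2.** *If $U$ is not nearly pure, one of the reference cells in Algorithm 3.1 satisfies $G(U\setminus O)\ge\theta V/2$ and $\|o\|^2\le V/\gamma^2$.*

*Proof.* Apply Lemma 6.1 to $U$. If $z\ge\gamma$, take $O=U\cap A$. Then

$$
(1-z)^\beta G(U\setminus O)=\|a'\|^2-\frac{2(1-z)}z\langle a,a'\rangle\ge\frac V3-\frac{D\theta V}{2\gamma}\ge\frac V4 .
$$

If $z<\gamma$, take $O=U\setminus A$. Then

$$
z^\beta G(U\setminus O)=\|a\|^2-\frac{2z}{1-z}\langle a,a'\rangle\ge\theta V(1-D\gamma)\ge\frac{\theta V}2 .
$$

In both cases $P(O)\ge\gamma$, and so $\|o\|^2=\|v(O)\|^2/P(O)^2\le V/\gamma^2$. $\square$

### 6.2. Random effects and sampling errors

Every cell examined in a round is the intersection of $U$ with at most $H=L+J+2$ splits.

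For a fixed vector $a$, the coordinates of $\sqrt b\,\Xi a$ are independent and sub-Gaussian, with variance $\|a\|^2$. Bernstein's inequality for their squares [Vershynin (2018), Chapter 2] gives

$$
\Pr\bigl(\bigl|\|\Xi a\|-\|a\|\bigr|>\phi\|a\|\bigr)\le2\exp(-c_sb\phi^2), \tag{6.4}
$$

where $c_s>0$ depends only on $s$.

The pool at the start of a round is determined by the earlier blocks. By (A3), it is independent of the current $\Xi$. Conditionally on the pool, apply (6.4) to the at most $N^{2H}$ vectors $q(B)-q(B')$. Apply it also to the at most $K^2$ differences $\mathbf 1_\ell-\mathbf 1_{\ell'}$ of coordinate vectors. With probability at least $1-\alpha/2$,

$$
\bigl|\|\Xi a\|-\|a\|\bigr|\le\phi\|a\|\quad\text{for all these vectors in all rounds,} \tag{6.5}
$$

provided that $b$ exceeds a sufficiently large multiple of $\phi^{-2}\{H\log N+\log(KR/\alpha)\}$. Since $\theta\ge\gamma^2$,

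$$
\phi^{-2}=O(K^{2\beta}\gamma^{-12}),\quad H=O\{K^\beta\gamma^{-4}\log(K/\varepsilon)\},\quad R=O\{K^{2\beta}\gamma^{-4}\log(K/\varepsilon)\}.
$$

Thus (3.1) makes $b$ large enough.

Errors in different blocks may be dependent, so we bound them uniformly over all possible pools. Each kept cell removes at least $\tau\delta n/4$ subjects, and hence at most $M=\lceil4/(\tau\delta)\rceil$ cells are ever kept. A pool is therefore the complement of a union of at most $M$ intersections of $H$ splits. It follows that all cells belong to a nonrandom family of at most $N^{H(M+1)}$ sets.

Put $\omega^2=2\sigma^2\log\{4dN^{H(M+1)}/\alpha\}$. By (A2), with probability at least $1-\alpha/2$, we have $|\sum_{i\in B}e_{ik}|\le\omega|B|^{1/2}$ for every $B$ in this family and every $k$.

Define $\bar e(B)$ from the errors in the same way as $\bar y(B)$. On this event, $\|\bar e(B)\|\le\omega|B|^{-1/2}\le\omega|B|^{-1/4}$ for every block. The quantities $H$, $M$, $\delta^{-1}$, $\phi^{-1}$, $\eta^{-1}$ and $\tau^{-1}$ are bounded by fixed powers of $K/(\gamma\varepsilon)$. Since $|U|>\delta n$ in every round, (3.2) gives

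$$
\|\bar e(B)\|\le\phi\eta\tau\,P(B)^{-1/4}. \tag{6.6}
$$

We assume (6.5) and (6.6) from now on. The rest of the proof is deterministic.

### 6.3. Growing

**Lemma 6.3.** *In every round, the candidates include a family $\mathcal G$ of disjoint nearly pure cells with*

$$
\sum_{B\in\mathcal G}\|v(B)\|^2\ge\frac{\theta^2K^{-2\beta}}{64}V .
$$

*Proof.* If $U$ is nearly pure, take $\mathcal G=\{U\}$. Otherwise, consider the run with the reference cell of Lemma 6.2 and with $|c-\|o\|^2|\le\phi/K$.

We first compare $\hat G$ with $G$. For a family $\mathcal C$ of disjoint cells, each defined by at most $H$ splits, let

$$
Q=\sum_{B\in\mathcal C}P(B)^{2-\beta}\|q(B)-o\|^2,\qquad \hat Q=\sum_{B\in\mathcal C}P(B)^{2-\beta}\|\bar y(B)-\bar y(O)\|^2 .
$$

Put $\Lambda=2K^\beta\gamma^{-2}$. By nonnegativity and (6.2), $Q\le F(\mathcal C)+\|o\|^2\le\Lambda V$. Because $\beta\le1/2$, we have $\sum P(B)^{3/2-\beta}\le1$. Minkowski's inequality, (6.5) and (6.6) now give

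$$
|\hat Q^{1/2}-Q^{1/2}|\le\phi Q^{1/2}+\phi\eta\tau(1+\gamma^{-1/4})\le2\phi(\Lambda V)^{1/2}.
$$

Hence $|\hat Q-Q|\le5\phi\Lambda V$. The error in $c$ contributes at most $\phi/K\le\phi V$. Summing scores over $\mathcal C$, we obtain

$$
|\hat G(\mathcal C)-G(\mathcal C)|\le6\phi\Lambda V\le\theta^2V/32. \tag{6.7}
$$

We claim that for some $j<L$, the nearly pure cells of $\mathcal C_j$ contribute at least $\theta V/4$ to $F(\mathcal C_j)$. Suppose not. Whenever $G(\mathcal C_j)\ge\theta V/2$, the other cells contribute at least $\theta V/4$, because $G\le F$. Split each of them as in Lemma 6.1, and leave the nearly pure cells unchanged. By (6.3), this raises $G$ by at least $\theta^2V/8$.

The total score of $\mathcal C_{j+1}$ is at least that of this refinement. Two applications of (6.7) give

$$
G(\mathcal C_{j+1})\ge G(\mathcal C_j)+\theta^2V/16 .
$$

Lemma 6.2 starts the induction, and we reach $G(\mathcal C_L)>2K^\beta V$. This contradicts (6.2) and proves the claim.

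For this $j$, cells with $P(B)<\tau$ contribute at most $\tau^{1-\beta}\le\tau^{1/2}\le\theta V/8$ to $F(\mathcal C_j)$. Let $\mathcal G$ consist of the nearly pure cells with $P(B)\ge\tau$. Then $F(\mathcal G)\ge\theta V/8$. Finally, $\|v(B)\|^2\ge\tau^\beta F(B)$ for these cells, and $\tau^\beta\ge\theta K^{-2\beta}/8$. $\square$

### 6.4. Trimming and checking

**Lemma 6.4.** *Every accepted cell has $\iota(C)\le\delta$. Every nearly pure candidate $B$ yields an accepted cell with $|C|\ge0.9|B|$.*

*Proof.* Let $\hat\Gamma(C)$ be the largest statistic in the checking step. Let $\Gamma(C)$ be the same maximum with $q$ in place of $\bar y$. An empty maximum is zero. We first show that

$$
\iota(C)/(2K)\le\Gamma(C)\le2\iota(C). \tag{6.8}
$$

Write $q=q(C)$ and $a=z\,q(C\cap A)$. Then

$$
z(1-z)\{q(C\cap A)-q(C\setminus A)\}=a-zq.
$$

The coordinates of this vector sum to zero and satisfy $|a_\ell-zq_\ell|\le q_\ell$. Its $\ell_1$ norm is therefore at most $2\iota(C)$, which gives the upper bound.

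For the lower bound, assume $\iota(C)>0$ and let $q_1\ge q_2\ge\iota(C)/K$ be the two largest proportions. Use the split of $T$ that separates these two terminal nodes. The corresponding coordinates of $a-zq$ are $(1-z)q_1$ and $-zq_2$. One of them is at least $q_2/2$ in absolute value, which proves (6.8).

For a cell with $P(C)\ge\tau/2$, (6.6) shows that sampling error changes each checking statistic by at most $2\phi\eta\tau(\tau/2)^{-1/4}\le\eta$. With (6.5), this gives

$$
\Gamma(C)/2-\eta\le\hat\Gamma(C)\le2\Gamma(C)+\eta. \tag{6.9}
$$

An accepted cell therefore has $\Gamma(C)\le20D\eta$, and so $\iota(C)\le40KD\eta=\delta$.

Now let $B$ be a nearly pure candidate with majority node $\ell$. Call a subject *foreign* if it is not in $\ell$. A set $E$ with a fraction $f$ of foreign subjects satisfies

$$
f\le\|q(E)-\mathbf 1_\ell\|\le\sqrt2f .
$$

In particular, $\|q(B)-\mathbf 1_\ell\|\le0.071$. Let $E$ be a set of at least $\eta|B|$ subjects examined during trimming. By (6.5) and (6.6), $\|\bar y(E)-\bar y(B)\|$ is within $4\phi\le0.05$ of $\|q(E)-q(B)\|$, and hence within $0.121$ of $\|q(E)-\mathbf 1_\ell\|$.

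It follows that $E$ is eligible if $f=1$, and that every eligible set has $f\ge1/2$. Since $B$ has at most $|B|/20$ foreign subjects, trimming deletes at most $|B|/10$ subjects in total.

Suppose that $m\ge D\eta|B|$ foreign subjects remain. Each lies on the side away from $\ell$ of one of the at most $D$ splits on the path to $\ell$. One of these sides contains at least $m/D$ of them and no subject of $\ell$, so it gives an eligible set. A largest eligible set therefore contains at least $m/(2D)$ foreign subjects.

Since $\{1-1/(2D)\}^J\le\eta$, at most $D\eta|B|$ foreign subjects remain when trimming stops. Thus $\iota(C)\le2D\eta$. By (6.8) and (6.9), $\hat\Gamma(C)\le9D\eta$, and $C$ is accepted. $\square$

### 6.5. Completion of the proof

Consider one round. Let $r_\ell$ be the number of subjects removed from terminal node $\ell$, divided by the initial size of the pool. By the end of the round, at least half of every accepted cell has been removed, whether or not that cell was kept.

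By Lemma 6.4, at least $0.45|B|$ subjects are removed from each $B\in\mathcal G$, and at least $0.4|B|$ of them belong to its majority node. These cells are disjoint, so Lemma 6.3 gives

$$
\|r\|^2\ge0.16\sum_{B\in\mathcal G}P(B)^2\ge0.16\sum_{B\in\mathcal G}\|v(B)\|^2\ge\frac{\theta^2K^{-2\beta}}{400}V .
$$

Because $0\le r\le v(U)$ coordinatewise, $\|v(U)-r\|^2\le V-\|r\|^2$.

Let $n_\ell$ be the number of subjects of node $\ell$ in the pool. We have shown that each round multiplies $\sum n_\ell^2$ by at most $1-\theta^2K^{-2\beta}/400$. If all $R$ rounds are run, then $\sum n_\ell^2\le\delta^2n^2/K$, which implies $|U|\le\delta n$. In every case, at most $\delta n$ subjects remain unassigned.

Next consider the labels, with $\Xi$ taken from the first block. By (6.5), the vectors $\Xi\mathbf 1_\ell$ are between $1.4$ and $1.5$ apart. Let $C$ be a kept cell with majority node $\ell$. Apart from the common shift due to the $\mu_k$, its mean $\bar y(C)$ is within $1.5\delta+\phi\le0.03$ of $\Xi\mathbf 1_\ell$, by Lemma 6.4 and (6.6). Two kept cells are therefore linked exactly when they have the same majority node. This matches the labels with distinct terminal nodes of $T$.

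At least half of each kept cell is assigned to it, so the sizes of the kept cells sum to at most $2n$. Hence at most $2\delta n$ subjects receive a wrong label.

For any set $S$ of two or more labels, consider the split of $T$ at the lowest common ancestor of the matched nodes. It divides $S$ into two nonempty parts and disagrees only with wrongly labeled subjects. Each minimum in step 3 of Algorithm 3.2 is thus at most $2\delta n$.

There are at most $K-1$ such steps, so at most $2(K-1)\delta n$ assigned subjects fail to reach the terminal node of their label. The total number misplaced is at most

$$
\delta n+2\delta n+2(K-1)\delta n\le\varepsilon n .
$$

It remains to count operations. A round has $O(NK/\phi)$ runs of the growing step, and each level of a run costs $O(Nnb)$. Each run supplies at most $(L+1)/\tau$ candidates, and each candidate is trimmed and checked in $O(JNnb)$ operations. Linking costs $O(Mnb+M^2b)$, and each step of the final recursion costs $O(Nn)$. These bounds give the operation count in Theorem 3.1. $\square$

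## 7. Concluding remarks

Multiple responses are usually valued because they share statistical information. Theorem 3.1 shows that they can also make the search for a tree computationally feasible. Under (A1)–(A3), the quality of the splits becomes a conclusion rather than an assumption, the predictors may be dependent in any way, and the fitted tree is no larger than the true one.

The result has clear limits. It assumes an exact tree model with independent random effects of known variance, and it does not cover arbitrary fixed node means. The required number of responses is small relative to $K$ only when the depth is too. The constants are very large, so the theorem describes what is possible asymptotically and is not a recommendation for samples of ordinary size. We have made no numerical comparisons, and we do not claim that variable selection is unbiased in the sense of Loh and Zheng (2013). Theorem 5.1 applies to statistical query procedures only.

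The two factors in (3.1) have different origins. The power of $D$ pays for detecting the small gain in Lemma 6.1, and the power of $K$ pays mainly for repeated growing and removal. We do not know whether a number of responses polynomial in $D$ and $\log(np)$ is enough.
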